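\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{One Phase is Enough: A Short Analysis of GSEMO on General Cover Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhu, Tang, Ran, Du and Zhang proved that the evolutionary algorithm GSEMO nearly matches the greedy approximation ratio on a class of weighted cover problems whose utility function need be neither submodular nor integer-valued. Their proof follows an auxiliary system of bins through two phases, each with its own invariant. We give a short, self-contained proof with a single invariant: the weight of a partial solution stays within a budget determined by how much it leaves uncovered. The proof handles real and integer utilities together. In the real-valued case it also slightly improves the ratio and gives exact feasibility in place of near feasibility.
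\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-objective evolutionary algorithm can often inherit the guarantee of a greedy algorithm. Random mutation occasionally makes the greedy move, and selection never gives up the progress made. Zhang {\it et al.}~\cite{Zhang} established such a result for the {\em global simple evolutionary multi-objective optimizer} (GSEMO)~\cite{Giel} on the following problem.

\begin{definition}[minimum general cover problem (MinGC)]
{\rm An instance consists of a set $X$ of $n$ elements, positive weights $w(v)$ for $v\in X$, and a nondecreasing {\em utility function} $g:2^X\to\mathbb R$ with $g(\emptyset)=0$. A set $C\subseteq X$ is {\em feasible} if $g(C)=g(X)$. The task is to find a feasible set of least weight $w(C)=\sum_{v\in C}w(v)$.}
\end{definition}

Their main theorem \cite[Theorem 3.5]{Zhang} gives a logarithmic approximation ratio under two conditions on $g$, and they apply it to the minimum submodular cover problem (MinSubmC) and the minimum connected dominating set problem (MinCDS). Its proof, called multi-phase bin-tracking analysis, maintains a system of bins alongside the population. Each of two phases has its own quality condition and its own rule for admitting a solution to a bin, and a further argument joins the phases.

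In this paper we prove the theorem in full without the bins, the admission rules or the phases. The two phases rest on two lower bounds for the cost-effectiveness of a greedy move, and both bounds hold at every infeasible set. We therefore take their maximum and integrate its reciprocal. This gives one budget that is valid for the whole run. The entire proof consists of Lemma~\ref{lem:step} and the proof of Theorem~\ref{thm:main}, and it relies on no outside result.

\subsection{Related Works}

The ingredients of our proof are known. The contribution is the observation that, combined, they suffice for the theorem of \cite{Zhang}, of which we know no earlier proof other than that of its authors. Our numbering and comparisons refer to the arXiv version of their paper.

The idea of tracking the most complete solution that respects a budget comes from Friedrich {\it et al.}~\cite{Friedrich}. For set cover on $N$ elements, their budget is $H_N-H_k$ times the optimum when $k$ elements remain uncovered, where $H_k$ is the $k$-th harmonic number. Yu {\it et al.}~\cite{Yu} developed a general framework of this kind, and Qian {\it et al.}~\cite{Qian} treated submodular cover. Crawford~\cite{Crawford} used a logarithmic budget to obtain a bicriteria guarantee for real-valued MinSubmC with a different evolutionary algorithm. Zhu {\it et al.}~\cite{Zhu} analyzed an evolutionary algorithm for MinCDS.

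Averaging over an optimal solution, as we do in Lemma~\ref{lem:step}, is the classical way to analyze greedy covering \cite{Chvatal,Wolsey}, and its version with an additive error is used in \cite{Zhang}. Integrating the better of two bounds on the price of progress is standard for relative greedy algorithms, which go back to Zelikovsky~\cite{Zelikovsky}. We borrow this integral in the form used by Traub and Zenklusen \cite[proof of Theorem 6]{Traub}.

Section~\ref{sec:overview} describes the algorithm and the idea of the analysis. Section~\ref{sec:solve} contains the proof and some consequences, and Section~\ref{sec:concl} concludes.

\section{Overview of the Algorithm and the Analysis}\label{sec:overview}

\subsection{Overview of GSEMO}

GSEMO minimizes two functions $f_1,f_2$ on the subsets of $X$. A set $C'$ {\em weakly dominates} $C$ if $f_1(C')\le f_1(C)$ and $f_2(C')\le f_2(C)$. It {\em dominates} $C$ if, in addition, one of these inequalities is strict.

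The algorithm keeps a {\em population} $P$, initially $\{\emptyset\}$. In one iteration it chooses a member of $P$ uniformly at random and forms an {\em offspring} by flipping the membership of each element of $X$ independently with probability $1/n$. If a member of $P$ dominates the offspring, the offspring is discarded. Otherwise all members that the offspring weakly dominates are deleted, and it joins $P$. Time is counted in iterations.

A set is discarded or deleted only in favor of one that weakly dominates it, and no member of $P$ weakly dominates another. Hence:
\begin{itemize}
\item[(P1)] Every set generated so far, including $\emptyset$, is weakly dominated by a member of $P$.
\item[(P2)] The members of $P$ have distinct $f_1$-values.
\end{itemize}
When stopped, GSEMO returns the member of $P$ with $f_1=0$, if there is one.

\subsection{Single-Budget Analysis}

For MinGC, $f_1$ will measure the utility still missing and $f_2$ will be the weight. Suppose that, whenever $f_1=s>0$, some element lowers $f_1$ by at least $r(s)$ per unit of weight, where $r$ is positive and nondecreasing. Then progress at level $s$ has price at most $1/r(s)$, so it is natural to allow a set $C$ the budget $\int_{f_1(C)}^{f_1(\emptyset)}ds/r(s)$.

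Being within budget is preserved both by a greedy move and by weak domination. It depends only on the two objective values of a set, so we need no record of how the set arose. A move that crosses a breakpoint of $r$ needs no special treatment either, since only the monotonicity of $r$ matters.

\section{Solving MinGC}\label{sec:solve}

We use the setting of \cite{Zhang}. Assume $g(X)>0$, since otherwise $\emptyset$ is optimal. Scale the weights so that the smallest is $1$, and let $w_{\max}$ be the largest. Fix an optimal solution $C^*$ and put $\opt=w(C^*)$. Write $C+v$ for $C\cup\{v\}$, and let $\Delta_vg(C)=g(C+v)-g(C)$. The two conditions on the instance are as follows, where $p\ge0$ is a constant.
\begin{itemize}
\item[(i)] For every infeasible $C$, some $v\in X\setminus C$ has $\Delta_vg(C)>0$.
\item[(ii)] For every infeasible $C$, there are distinct $v_1,\dots,v_t\in C^*\setminus C$ such that $C\cup\{v_1,\dots,v_t\}$ is feasible and
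\[
\Delta_{v_i}g(C\cup\{v_1,\dots,v_{i-1}\})\le\Delta_{v_i}g(C)+p\qquad(1\le i\le t).
\]
\end{itemize}
Requiring $p\ge0$ loses nothing, as the case $i=1$ forces it.

Let $\delta$ be the smallest positive marginal gain $\Delta_vg(C)$, or any smaller positive number. For integer-valued $g$ one may thus take $\delta=1$. GSEMO is run with
\[
f_1(C)=\delta\left\lfloor\frac{g(X)-g(C)}{\delta}\right\rfloor,\qquad f_2(C)=w(C).
\]
The values of $f_1$ lie in $\{0,\delta,\dots,\beta\delta\}$, where $\beta=\lfloor g(X)/\delta\rfloor$. Let $\varepsilon$ be any upper bound on the rounding error, so that
\begin{equation}\label{eq:round}
f_1(C)\le g(X)-g(C)\le f_1(C)+\varepsilon\qquad\text{for all }C\subseteq X.
\end{equation}
Every $\varepsilon\ge\delta$ qualifies, and so does $\varepsilon=0$ when $g$ is integer-valued and $\delta=1$.

\subsection{Greedy Step}

Put $q=p+\varepsilon$, and define the positive nondecreasing function
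\[
r(s)=\max\left\{\frac{\delta}{w_{\max}},\ \frac{s}{\opt}-q\right\}.
\]

\begin{lemma}\label{lem:step}
Assume {\rm (i)} and {\rm (ii)}. For every infeasible $C$ there is an element $b\in X\setminus C$ with
\[
f_1(C)-f_1(C+b)\ge w(b)\,r(f_1(C))>0.
\]
In particular, a set is feasible if and only if its $f_1$-value is $0$.
\end{lemma}

\begin{proof}
Let $b$ maximize $\big(f_1(C)-f_1(C+v)\big)/w(v)$ over $v\in X\setminus C$, and let $\lambda$ be the maximum. We must show that $\lambda\ge r(f_1(C))$.

By (i), some element raises $g$ by at least $\delta$, and hence lowers $f_1$ by at least $\delta$. So $\lambda\ge\delta/w_{\max}$.

By \eqref{eq:round}, every $v\notin C$ satisfies
\[
\Delta_vg(C)\le f_1(C)+\varepsilon-f_1(C+v)\le\lambda w(v)+\varepsilon.
\]
Sum the inequalities in (ii), whose left sides telescope. Since $w(v_i)\ge1$ and $\sum_iw(v_i)\le\opt$, we get
\[
f_1(C)\le g(X)-g(C)\le\sum_{i=1}^t\big(\lambda w(v_i)+q\big)\le(\lambda+q)\,\opt.
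\]
So $\lambda\ge f_1(C)/\opt-q$ as well.
\end{proof}

\subsection{GSEMO on MinGC}

Write $\ln^+z=\ln\max\{1,z\}$.

\begin{theorem}\label{thm:main}
Assume {\rm (i)} and {\rm (ii)}, and let $\varepsilon$ satisfy \eqref{eq:round}. After an expected number of at most $en\beta(\beta+1)=O(\beta^2n)$ iterations, and at all later times, the output of GSEMO is a feasible set of weight at most $\rho\cdot\opt$, where
\[
\rho=\frac{w_{\max}}{\delta}(p+1+\varepsilon)+\ln^+\frac{f_1(\emptyset)-(p+\varepsilon)\,\opt}{\opt}.
\]
\end{theorem}

\begin{proof}
Call a set $C$ {\em good} if
\[
w(C)\le\int_{f_1(C)}^{f_1(\emptyset)}\frac{ds}{r(s)}.
\]
The empty set is good, and so is any set that weakly dominates a good set. If $C$ is good and infeasible, and $b$ is given by Lemma~\ref{lem:step}, then $C+b$ is good too, because $r$ is nondecreasing and thus
\begin{equation}\label{eq:pay}
w(b)\le\frac{f_1(C)-f_1(C+b)}{r(f_1(C))}\le\int_{f_1(C+b)}^{f_1(C)}\frac{ds}{r(s)}.
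\end{equation}

Let $I$ be the least $f_1$-value of a good set generated so far. It starts at $\beta\delta$ and never increases. By (P1), the population contains a good set $C$ with $f_1(C)=I$, and by (P2) it has at most $\beta+1$ members. While $I>0$, the next offspring is therefore $C+b$ with probability at least
\[
\frac1{\beta+1}\cdot\frac1n\left(1-\frac1n\right)^{n-1}\ge\frac1{en(\beta+1)},
\]
in which case $I$ drops by at least $\delta$. At most $\beta$ drops are needed, so $I$ reaches $0$ within $en\beta(\beta+1)$ iterations in expectation.

From then on the output is a good set $C$ with $f_1(C)=0$, which is feasible by Lemma~\ref{lem:step}. With $a=(q+1)\,\opt$, its weight satisfies
\[
w(C)\le\int_0^{f_1(\emptyset)}\frac{ds}{r(s)}
\le\frac{w_{\max}}{\delta}\,a+\int_a^{\max\{a,f_1(\emptyset)\}}\frac{\opt}{s-q\cdot\opt}\,ds
=\rho\cdot\opt.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:recover}
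{\rm Both parts of \cite[Theorem 3.5]{Zhang} follow by choosing $\varepsilon$.

(a) For real-valued $g$, that theorem asserts that in expected time $O(\beta^2n)$ GSEMO returns a set $C$ with $g(C)>g(X)-\delta$ and ratio at most
\[
\frac{w_{\max}}{\delta}(p+1+2\delta)+\ln\frac{A}{\opt-\delta},\qquad A=f_1(\emptyset)-(p+2\delta)\,\opt,
\]
where a negative logarithm is read as $0$ (see Remark~\ref{rem:log}). Taking $\varepsilon=2\delta$ gives the same first term, the logarithmic term $\ln^+(A/\opt)$, and $g(C)=g(X)$. If $A\le0$, our logarithmic term vanishes. If $A>0$, theirs is defined only for $\opt>\delta$, and is then at least ours.

(b) For integer-valued $g$, take $\delta=1$, as in \cite{Zhang}, and $\varepsilon=0$. Then $f_1(\emptyset)=\beta=g(X)$, so GSEMO returns a feasible set in expected time $O(g(X)^2n)$ with ratio at most
\[
w_{\max}(1+p)+\ln^+\frac{g(X)-p\cdot\opt}{\opt},
\]
as asserted there. If instead the algorithm is run with an integer $\delta>1$, the same bounds follow from $\varepsilon=\delta-1$, since $(p+\delta)/\delta\le 1+p$ and $\beta\le f_1(\emptyset)\le g(X)$.}
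\end{remark}

\begin{remark}\label{rem:log}
{\rm In \cite{Zhang}, the truncation of the logarithm at $0$ is stated for the greedy algorithm and left implicit for GSEMO. It cannot be dropped. The instance $g(C)=|C|$, $w\equiv1$ satisfies (i) and (ii) with $p=1/2$, and the untruncated ratio in (b) would be $3/2-\ln2<1$.}
\end{remark}

\subsection{Further Discussion}

The same argument yields the guarantee for the greedy algorithm \cite[Theorem 3.1]{Zhang}, which starts from $\emptyset$ and repeatedly adds an element maximizing $\Delta_vg(C)/w(v)$. Replace $f_1$ by $g(X)-g$ and take $\varepsilon=0$. The proof of Lemma~\ref{lem:step} is unchanged, and $b$ is now the greedy choice. By \eqref{eq:pay}, every set that the greedy algorithm builds is good. Its ratio is therefore at most $\frac{w_{\max}}{\delta}(p+1)+\ln^+\frac{g(X)-p\cdot\opt}{\opt}$.

We chose the splitting point $a$ to reproduce the bounds of \cite{Zhang}. Splitting instead at $a=(q+\delta/w_{\max})\,\opt$, where the two branches of $r$ meet, shows that Theorem~\ref{thm:main} also holds with
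\begin{equation}\label{eq:sharp}
\rho=1+\frac{w_{\max}}{\delta}\,q+\ln^+\left(\frac{w_{\max}}{\delta}\cdot\frac{f_1(\emptyset)-q\cdot\opt}{\opt}\right).
\end{equation}

For MinSubmC, submodularity gives (ii) with $p=0$. It also gives (i), because $g(X)-g(C)\le\sum_{v\notin C}\Delta_vg(C)$. Hence GSEMO finds an exact cover even when $g$ is real-valued. When $g$ is integer-valued, \eqref{eq:sharp} becomes $1+\ln^+(w_{\max}\,g(X)/\opt)$, which replaces the additive term $w_{\max}$ of \cite{Zhang} by $1+\ln w_{\max}$. The application to MinCDS in \cite{Zhang} uses their theorem only through the statement in Remark~\ref{rem:recover}(b), with $w\equiv1$ and $p=1$.

\section{Conclusion}\label{sec:concl}

The guarantee for GSEMO on MinGC follows from the one-phase argument known for set cover, once the harmonic budget is replaced by the integral of $1/r$. The conditions on the instance enter only through Lemma~\ref{lem:step}, and the formula for $r$ is used afterwards only to evaluate the integral. The argument thus applies to any cover problem, with $f_1$ discretized as above, for which that lemma holds with some positive nondecreasing function $r$.

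\end{document}
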